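# A SHORT PROOF OF THE BERRY–ESSEEN RATE FOR THE KERNEL ESTIMATOR OF A GENERALIZED FAILURE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\gamma_n$ be the kernel plug-in estimator, with bandwidth $c_n$, of the generalized failure rate $\gamma=f/gG^{-1}F$. Cheng (1979) obtained a Berry–Esseen rate for $\gamma_n(x_0)$ when $nc_n\to\infty$ and $nc_n^4\to0$. We give a short proof of the rate $O((nc_n)^{-1/2})$ for the wider range $nc_n\to\infty$, $nc_n^5=O(1)$. The other assumptions are Cheng's: $f(x_0)$ and $gG^{-1}F(x_0)$ are positive, $f$ has two bounded derivatives, $gG^{-1}$ has two bounded derivatives near $F(x_0)$, and the kernel is a bounded density with mean zero and finite variance. The proof consists of an algebraic identity, one use of Hoeffding's inequality and one use of the classical Berry–Esseen theorem.

*AMS subject classifications.* Primary 62G05; secondary 60F05.

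*Key words and phrases:* Generalized failure rate; kernel estimator; ratio statistic; Berry–Esseen rate.

## 1. Introduction

Let $G$ be a known distribution function with density $g$, and write $h=gG^{-1}$. A distribution function $F$ with density $f$ has *generalized failure rate*
$$\gamma(x)=f(x)/h(F(x))$$
wherever the denominator is positive. The standard exponential $G$ gives the ordinary failure rate $f/(1-F)$, whose kernel estimation goes back to Watson and Leadbetter (1964).

Let $X_1,\dots,X_n$ be independent with density $f$. Given a density $K$ with distribution function $H$, and a bandwidth $c=c_n\to0$, put
$$f_n(x)=\frac1{nc}\sum_{i=1}^nK\Big(\frac{x-X_i}{c}\Big),\qquad \hat F_n(x)=\frac1n\sum_{i=1}^nH\Big(\frac{x-X_i}{c}\Big).$$
The estimator is $\gamma_n=f_n/h(\hat F_n)$, set to $0$ where the denominator vanishes.

Cheng (1979) proved uniform strong convergence and asymptotic normality of $\gamma_n$. Our subject is his principal result, the Berry–Esseen rate in his Theorem 4. He expands the quotient to second order and divides the remainder into three terms. He then bounds these through moments of high order of both $f_n$ and $\hat F_n$, referring to other work for the estimates. Berry–Esseen bounds for ratios of sums were later given by Novak (1996). Bounds for general nonlinear statistics were obtained by Chen and Shao (2007) and Pinelis and Molzon (2016), using concentration inequalities derived by Stein's method.

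For $\gamma_n$ much less is needed. Multiplying through by the denominator leaves a remainder in which the only random quantity is $\hat F_n(x_0)$, an average of variables in $[0,1]$. The product of the errors of $f_n$ and $\hat F_n$ becomes a random change of scale, so no tail bound for $f_n$ is required. The devices involved are classical. Clearing the denominator of a ratio goes back to Geary (1930), and our last step is a variant of the ratio lemma of Michel and Pfanzagl (1971), proved here in the form we need. The linear approximation is Cheng's. Our contribution is to combine these so that the remainder estimates become unnecessary.

Section 2 proves the rate and obtains asymptotic normality from the same argument. Section 3 treats the estimator based on the empirical distribution function.

We quote two results, both for the mean $\bar\xi$ of i.i.d. variables $\xi_1,\dots,\xi_n$. Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

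* *Berry–Esseen theorem* (Feller, 1971, Section XVI.5). If $E\xi_1=0$ and $E\xi_1^2=1$, then $\sup_t|P(\sqrt n\,\bar\xi\le t)-\Phi(t)|\le 3E|\xi_1|^3/\sqrt n$.
* *Hoeffding's inequality* (Hoeffding, 1963). If $0\le\xi_1\le1$, then $P(|\bar\xi-E\bar\xi|>y)\le2e^{-2ny^2}$ for $y>0$.

## 2. Limiting distribution

Fix $x_0$, and put $u=F(x_0)$ and $\varepsilon=(nc)^{-1/2}$. We assume:

(A1) $f(x_0)>0$ and $h(u)>0$;

(A2) $f$ has a bounded derivative, and $h$ has a bounded derivative in a neighborhood of $u$;

(A3) $K$ is bounded, $\int zK(z)\,dz=0$ and $\int z^2K(z)\,dz<\infty$;

(A4) $nc\to\infty$ and $nc^5=O(1)$; equivalently, $\varepsilon\to0$ and $c^2=O(\varepsilon)$.

From now on $\gamma$ and $\gamma_n$ denote values at $x_0$. The letter $C$ denotes nonrandom constants independent of $n$, and $n$ is taken large. Put
$$a=h'(u)/h(u),\qquad D=\hat F_n(x_0)-u,\qquad Z_i=(x_0-X_i)/c.$$
The Gateaux differential that approximates $\gamma_n-\gamma$ is
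$$L=\frac{f_n(x_0)-f(x_0)}{h(u)}-\gamma aD=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=\frac{c^{-1}K(Z_i)-f(x_0)}{h(u)}-\gamma a\,[H(Z_i)-u].$$
Cheng's normalizing constants are $\mu_n=EY_1$ and $\sigma_n^2=\operatorname{Var}Y_1$. With $s=\sigma_n/\sqrt n$, define
$$T=(\gamma_n-\gamma-\mu_n)/s,\qquad W=(L-\mu_n)/s.$$

**LEMMA 1.** *Assume* (A1)–(A4). *Then*

(i) $c\sigma_n^2\to f(x_0)h(u)^{-2}\int K^2>0$, *so that $s$ is of exact order $\varepsilon$;*

(ii) $\sup_t|P(W\le t)-\Phi(t)|=O(\varepsilon)$;

(iii) $ED=O(c^2)$, *and for some constant $A$ the event $B=\{|D|\le A\varepsilon\}$ has probability $1-O(\varepsilon)$.*

PROOF. Since $f$ is Lipschitz, (A3) gives, for $j=1,2$,
$$c^{-1}EK^j(Z_1)=\int K^j(z)f(x_0-cz)\,dz\to f(x_0)\int K^j. \tag{1}$$
By the case $j=1$ and $0\le H\le1$,
$$h(u)(Y_1-\mu_n)=c^{-1}K(Z_1)+V,\qquad |V|\le C.$$
Squaring gives $c\,h(u)^2\sigma_n^2=c^{-1}EK^2(Z_1)+O(c)$, and (i) follows from (1). Also $|Y_1-\mu_n|\le C/c$, so $E|Y_1-\mu_n|^3\le C\sigma_n^2/c$. The Berry–Esseen bound for $W$ is therefore at most $C/(c\sigma_n\sqrt n)=O(\varepsilon)$, which is (ii).

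By Fubini's theorem, Taylor's theorem and (A3),
$$ED=\int K(z)[F(x_0-cz)-F(x_0)]\,dz=O(c^2)=O(\varepsilon).$$
Hoeffding's inequality gives
$$P(|D-ED|>\varepsilon)\le2e^{-2/c}\le c^2=O(\varepsilon),$$
and (iii) follows. □

**THEOREM 1.** *Assume* (A1)–(A4). *If $f''$ is bounded and $h''$ is bounded in a neighborhood of $u$, then*
$$\sup_{t\in\mathbb R}\Big|P\Big(\frac{\sqrt n\,(\gamma_n-\gamma-\mu_n)}{\sigma_n}\le t\Big)-\Phi(t)\Big|=O\big((nc_n)^{-1/2}\big). \tag{2}$$

PROOF. Let $q=h(u+D)/h(u)$. On $B$, Taylor's theorem gives
$$|q-1|\le C\varepsilon,\qquad |q-1-aD|\le C\varepsilon^2. \tag{3}$$
In particular $q>0$ on $B$. Since $f''$ is bounded, (A3) and Lemma 1(iii) give
$$\mu_n=\frac1{h(u)}\int K(z)[f(x_0-cz)-f(x_0)]\,dz-\gamma a\,ED=O(c^2)=O(\varepsilon). \tag{4}$$

On $B$ we have $f_n(x_0)/h(u)=q\gamma_n$, so $L=q\gamma_n-\gamma-\gamma aD$. Subtracting $\mu_n$ and dividing by $s$ yields the identity
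$$W=qT+R,\qquad R=\frac{(q-1)\mu_n+\gamma\,(q-1-aD)}{s}. \tag{5}$$
By (3), (4) and Lemma 1(i), there is a nonrandom $\delta=O(\varepsilon)$ such that $|q-1|\le\delta$ and $|R|\le\delta$ on $B$.

Thus, on $B$, the inequality $T\le t$ is equivalent to $W\le qt+R$, and $qt+R$ lies between the two numbers $t_\pm=t\pm\delta(1+|t|)$. Hence
$$P(W\le t_-)-P(B^c)\le P(T\le t)\le P(W\le t_+)+P(B^c). \tag{6}$$
Once $\delta\le\frac12$, every $y\in[t_-,t_+]$ satisfies $1+|t|\le2(1+|y|)$. Since $(1+|y|)\varphi(y)\le1$, the mean value theorem gives $|\Phi(t_\pm)-\Phi(t)|\le2\delta$. Applying Lemma 1(ii) and (iii) in (6), we obtain
$$\sup_t|P(T\le t)-\Phi(t)|\le2\delta+O(\varepsilon), \tag{7}$$
which proves (2). □

Without the second derivatives, the same argument gives Cheng's Theorem 3.

**THEOREM 2.** *Under* (A1)–(A4), *$\mu_n\to0$ and $T$ converges in distribution to $N(0,1)$.*

PROOF. By (1) and Lemma 1(iii), $\mu_n\to0$. The first bound in (3) still holds, and differentiability of $h$ at $u$ gives $q-1-aD=o(\varepsilon)$ uniformly on $B$. So (5)–(7) hold with $\delta=o(1)$. □

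REMARKS. (1) Theorem 1 contains Cheng's Theorem 4, which assumes $nc^4\to0$. It also admits the usual bandwidth $c\asymp n^{-1/5}$, and it does not need the condition $n^{-1}c^{-2}=O(1)$ of his Lemma 2. The exponents in the available copy of his report are partly corrupted. We read his rate as $(nc)^{-1/2}$, the order of the Liapounov ratio in his proof. The next remark shows that no smaller order holds under his hypotheses.

(2) Let $G$ be uniform on $[0,1]$, so that $h\equiv1$, and let $K$ be the uniform density on $[-\frac12,\frac12]$. Then $nc\,\gamma_n$ is binomial with variance $O(nc)$. By Chebyshev's inequality, at least $3/4$ of its mass lies on $O(1/\varepsilon)$ integers. Hence $T$ has an atom of mass at least $\varepsilon/C$, and the left side of (2) is at least $\varepsilon/(2C)$.

(3) Cheng imposes $f(x_0)>0$ implicitly, by taking the limit of $c\sigma_n^2$ to be nonzero. The condition cannot be dropped. With $G$ and $K$ as in Remark 2, take $f(x)=x^2\varphi(x)$, $x_0=0$ and $c=n^{-1/2}$. Then $P(\gamma_n\ne0)=O(nc^3)\to0$, so $T$ is not asymptotically normal.

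(4) If also $nc^3=O(1)$ in Theorem 1, then $\mu_n/s=O(c^2/\varepsilon)=O(\varepsilon)$ by (4), and $\mu_n$ may be omitted from (2).

(5) If $K$ has bounded support, the conditions on $f'$ and $f''$ are needed only near $x_0$, since they are used only at points $x_0-cz$ with $z$ in the convex hull of that support.

## 3. The estimator based on the empirical distribution function

Let $F_n$ be the empirical distribution function, and let $\hat\gamma_n=f_n(x_0)/h(F_n(x_0))$, again set to $0$ if the denominator vanishes. Cheng extended his consistency and normality results to $\hat\gamma_n$. The rate extends as well. Let $\hat\mu_n$ and $\hat\sigma_n^2$ be the mean and variance of $Y_1$ when $H$ is replaced by the indicator of $[0,\infty)$.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, (2) holds with $\hat\gamma_n,\hat\mu_n,\hat\sigma_n$ in place of $\gamma_n,\mu_n,\sigma_n$.*

PROOF. This replacement turns $\hat F_n$ into $F_n$. The proofs of Lemma 1 and Theorem 1 used $H$ only through $0\le H\le1$ and $ED=O(c^2)$. The first property still holds, and now $ED=0$. □
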